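# Learning in Potential Games without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite games with a weighted potential when an adversary decides who moves, when, and how far. Each player's stepsizes must have a divergent sum, but different players may proceed at unrelated speeds. Players see the current profile and use logit replies. They act either one at a time or, given square-summable stepsizes, in arbitrary groups and with sampled actions. At any fixed temperature, play converges almost surely to a single logit equilibrium. It converges almost surely to a single Nash equilibrium if the temperature falls along one universal, extremely slow sequence, paced by the slowest player. For sampled play this second result needs a decay condition on the stepsizes, which fictitious play satisfies. Neither result assumes a generic game. With exact best replies, even approach to the equilibrium set can fail, on an open set of three-player games.

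*Key words:* Potential games, asynchronous learning, fictitious play, logit equilibrium, annealing, o-minimality.

## 1 Introduction

Convergence theorems for learning in games usually presume that the players keep pace with one another. They move together, take turns, or are drawn by a lottery that neglects nobody. Yet an agent may well stay idle while his rivals revise their choices a million times, and later outrun them just as far. This raises the question: *can equilibrium be learned when nothing ties the players' clocks together?*

Potential games [15] are the natural place to ask, since all unilateral improvements raise the same function. Ermoliev and Flåm [6] sought precisely this freedom. Their last theorem lets each player $i$ step towards a best reply with stepsizes of his own, subject to $\sum_t\rho_{it}=\infty$ and $\sum_t\rho_{it}^2<\infty$, and asserts that play clusters to stationary points. We show that the assertion fails in that generality, and that their goal can be reached with logit replies. Our results are as follows.

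* In every finite weighted potential game, logit play at a fixed temperature converges to a single logit equilibrium, whatever the schedule. Each player's stepsizes need a divergent sum. They must also be square-summable if moves are simultaneous or actions are sampled (Theorem 1).
* Let a *round* end when every player's stepsizes, summed since the previous round, reach 1. There is one sequence of temperatures, indexed by rounds and independent of game and schedule, under which play converges to a single Nash equilibrium. Sampled play here needs a decay condition on the stepsizes (Theorem 2). It holds for fictitious play in which each player counts only his own moves.
* On an open set of $2\times2\times2$ common-interest games, there are initial beliefs and schedules for which fictitious play with exact best replies stays far from equilibrium forever (Theorem 3).

With a common clock, fictitious play approaches the set of equilibria [14]. So does its stochastic version [7] when the temperature vanishes [12]. At a fixed temperature, Hofbauer and Sandholm [8] prove convergence to a connected set of rest points, and to one point under nondegeneracy; see also [20].

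The asynchronous theory restricts the schedule. Relative speeds are bounded below in [3], [17], move counts are asymptotically equal in [19], movers are drawn at random in [10], and time scales have a fixed ranking in [11]. Proofs of point convergence by the Łojasiewicz inequality, such as [1], [22], need each block of variables to be updated within a window of fixed length. We know of no earlier theorem that covers all finite potential games and dispenses with every such restriction.

The obstacle is that a few players may travel far, at almost no gain, while the dissatisfied ones are kept waiting. We show that this requires some coalition to have infinitely many equilibria against fixed outsiders. For logit replies a transcendence theorem of Ax [2] excludes that possibility. An induction on coalitions then gives our key estimate: a small gain in potential confines an entire stretch of play, however long, to a small ball. The estimate is regular enough in the temperature to survive cooling.

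Section 2 describes the game and Section 3 the modes of play. Section 4 proves the key estimate. Sections 5 and 6 treat fixed and falling temperatures. Section 7 gives the counterexamples, and Section 8 concludes.

## 2 The Stage Game

Player $i\in I=\{1,\dots,n\}$ has a finite action set $A_i$, a simplex $X_i$ of mixed strategies, and a multilinear payoff $\pi_i$ on $X:=\prod_iX_i$. We use the Euclidean norm on $X_i$ and put $\|x\|:=\max_i\|x_i\|$. Throughout, the game has a *weighted potential*. That is, for some multilinear $P$ and numbers $w_i>0$,

$$\pi_i(x_i',x_{-i})-\pi_i(x)=w_i\{P(x_i',x_{-i})-P(x)\}\quad\text{for all }i,\ x,\ x_i'. \tag{1}$$

After rescaling $P$ we may take all $w_i\le1$.

At *temperature* $\tau>0$, the *logit reply* of player $i$ is

$$B_{ia}^\tau(x):=\frac{\exp(\pi_i(a,x_{-i})/\tau)}{\sum_{a'\in A_i}\exp(\pi_i(a',x_{-i})/\tau)},\qquad a\in A_i. \tag{2}$$

Put $F_i^\tau(x):=B_i^\tau(x)-x_i$. A zero of $F^\tau$ is a *logit equilibrium* [13]. Since $B_i^\tau$ maximizes payoff plus $\tau$ times entropy, player $i$ can gain at most $\tau\log|A_i|$ by deviating from such a point. Personal temperatures in fixed proportions are also covered, because rescaling $\pi_i$ merely changes $w_i$.

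As in [8], we add entropy to the potential. To accommodate sampled actions we smooth it near the boundary. Let $R>0$ bound all payoff differences, and set $\beta=\beta(\tau):=e^{-R/\tau}/\max_i|A_i|$. Every probability in (2) is at least $\beta$. Define

$$\varphi_\beta(s):=\begin{cases}-s\log s&\text{if }s\ge\beta,\\ \beta/2-s\log\beta-s^2/(2\beta)&\text{if }s<\beta,\end{cases}\qquad W_\tau(x):=P(x)+\tau\sum_i\frac1{w_i}\sum_{a\in A_i}\varphi_\beta(x_{ia}).$$

**Proposition 1** *(The perturbed potential) The function $W_\tau$ is twice continuously differentiable. For all $i$, $x\in X$ and $\rho\in[0,1]$,*

$$\langle\nabla_iW_\tau(x),F_i^\tau(x)\rangle\ge\tau\|F_i^\tau(x)\|^2, \tag{3}$$

$$W_\tau(x_i+\rho F_i^\tau(x),x_{-i})-W_\tau(x)\ge\tfrac12\rho\tau\|F_i^\tau(x)\|^2. \tag{4}$$

*Moreover, $|W_\tau-W_{\tau'}|\le C_0|\tau-\tau'|$ on $X$, with $C_0$ depending only on the game.*

**Proof.** We have $\varphi_\beta''(s)=-1/\max(s,\beta)\le-1$ on $[0,1]$. So $W_\tau$ is strongly concave in $x_i$ with modulus $\tau$. At $x_i=B_i^\tau(x)$ its partial derivative in $x_{ia}$ equals

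$$P(a,x_{-i})-\frac{\tau}{w_i}\bigl(1+\log B^\tau_{ia}(x)\bigr),$$

which is independent of $a$ by (1) and (2). Hence $B_i^\tau(x)$ maximizes $W_\tau(\cdot,x_{-i})$ over $X_i$. Strong concavity now yields (3), and (4) for $\rho=1$. Concavity extends (4) to smaller $\rho$.

On $[0,1]$ we have $0\le\varphi_\beta\le1$ and $0\le\partial\varphi_\beta/\partial\beta\le\frac12$. Also $0\le\tau\beta'(\tau)\le1$. These bounds prove the last claim. □

By (4), every maximizer of $W_\tau$ is a logit equilibrium. We fix the notation

* $L(\tau):=1+$ the least Lipschitz constant of $F^\tau$ on $X$;
* $G(\tau):=1+$ the largest Euclidean norm of $\nabla W_\tau$ on $X$;
* $\Lambda(\tau):=1+$ the largest operator norm of $\nabla^2W_\tau$ on $X$.

The next tool is a direct consequence of the following result, and we claim no novelty for it.

*Ax's theorem* [2, Theorem 3]. Let $y_1,\dots,y_m$, $m\ge1$, be germs of holomorphic functions of one variable, no nontrivial rational linear combination of which is constant. Then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

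**Proposition 2** *(Coalitions have finitely many equilibria) For all $\tau>0$, $S\subseteq I$ and $z\in X$, the set*

$$Z(S,z):=\{x\in X:\ x_j=z_j\text{ for }j\notin S,\ \ F_i^\tau(x)=0\text{ for }i\in S\}$$

*is finite.*

**Proof.** Give each $i\in S$ a reference action $0$, and use the coordinates $y_{ia}:=\log(x_{ia}/x_{i0})$, $a\ne0$. The defining equations become

$$\tau y_{ia}=\pi_i(a,x_{-i})-\pi_i(0,x_{-i}).$$

They have the form $y=Q(e^y)$, where $Q$ is a rational map without poles at positive arguments. Their real solutions form a compact set.

If that set is infinite, some solution is a non-isolated point of the complex analytic set $\{y=Q(e^y)\}$. This set then contains a nonconstant holomorphic curve germ. Among its coordinate functions, choose a maximal family $y_1,\dots,y_m$ that is linearly independent over $\mathbb Q$ modulo constants. Then $m\ge1$.

Every coordinate is a constant plus a rational combination of these. So its exponential is algebraic over $K:=\mathbb C(e^{y_1},\dots,e^{y_m})$. Since $y=Q(e^y)$, each $y_k$ is algebraic over $K$ as well. The field in Ax's theorem therefore has transcendence degree at most $m$, a contradiction. □

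## 3 Adjustments of Strategies

Starting from any $x^0\in X$, play evolves according to

$$x_i^{t+1}=x_i^t+\rho_{it}(b_i^t-x_i^t),\qquad \rho_{it}\in[0,1],\quad b_i^t\in X_i,\quad E[b_i^t\mid\mathcal F_t]=B_i^\tau(x^t), \tag{5}$$

where $\tau$ is the temperature in force at stage $t$. The $\sigma$-field $\mathcal F_t$ records the past and the current stepsizes. Thus the *schedule* $\{\rho_{it}\}$ may be chosen by an adversary who knows everything except the present and future draws. A player with $\rho_{it}=0$ is idle. The schedule is *fair* if, almost surely,

$$\sum_t\rho_{it}=\infty\quad\text{for every }i.$$

**Definition 1** *(Two modes of play) Play is called* sequential *if $b_i^t=B_i^\tau(x^t)$ and at most one stepsize is positive at each stage. It is called* sampled *if $\sum_t\sum_i\rho_{it}^2<\infty$ almost surely.*

Sequential play permits full steps. Sampled play permits simultaneous moves, and $b_i^t$ may be either a pure action drawn from the logit reply or that reply itself.

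**Example 1** *(Fictitious play with private counters)* Player $i$ has a counter $\nu_i$, initially a positive integer. When called upon, he draws an action from his logit reply, uses the stepsize $1/(\nu_i+1)$, and adds one to $\nu_i$. Then $x_i^t$ is the empirical distribution of his actions, prior observations included. This is sampled play. It is fair exactly when everybody is called infinitely often. □

Write (5) as

$$x_i^{t+1}=x_i^t+\rho_{it}F_i^\tau(x^t)+\xi_i^t,\qquad \xi_i^t:=\rho_{it}\bigl(b_i^t-B_i^\tau(x^t)\bigr). \tag{6}$$

The $\xi^t$ are martingale differences, and $\|\xi_i^t\|^2\le2\rho_{it}^2$. A *stretch* is a piece $x^p,\dots,x^q$ of play at constant temperature. Its *dissipation* and its *noise* are

$$D:=\sum_{t=p}^{q-1}\sum_i\rho_{it}\|F_i^\tau(x^t)\|^2,\qquad N:=\max_{p\le u<v\le q}\Bigl\|\sum_{t=u}^{v-1}\xi^t\Bigr\|.$$

**Lemma 1** *Every stretch satisfies*

$$\tfrac\tau2D\le W_\tau(x^q)-W_\tau(x^p)+\mathcal E, \tag{7}$$

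*where $\mathcal E:=0$ for sequential play, and otherwise*

$$\mathcal E:=\Bigl|\sum_{t=p}^{q-1}\langle\nabla W_\tau(x^t),\xi^t\rangle\Bigr|+\Lambda(\tau)\sum_{t=p}^{q-1}\sum_i\rho_{it}^2.$$

**Proof.** For sequential play, add up (4). In general $\|x_i^{t+1}-x_i^t\|^2\le2\rho_{it}^2$. So Taylor's formula and (3) give

$$W_\tau(x^{t+1})-W_\tau(x^t)\ge\tau\sum_i\rho_{it}\|F_i^\tau(x^t)\|^2+\langle\nabla W_\tau(x^t),\xi^t\rangle-\Lambda(\tau)\sum_i\rho_{it}^2.$$

Summing over $t$ yields (7). □

## 4 Quiet Play

In this section $\tau$ is fixed and omitted from the notation. The arguments are deterministic.

**Definition 2** *A stretch is $\gamma$-quiet if $D\le\gamma^2$ and $N\le\gamma$.*

Every part of a $\gamma$-quiet stretch is $\gamma$-quiet. Each of its steps has length at most $2\gamma$, because $\|\rho_{it}F_i(x^t)\|^2\le D$.

Ostrowski [16] observed that a bounded sequence with vanishing steps converges if it has only finitely many cluster points. That principle is not directly available here, since idle players may be dissatisfied at a cluster point. We apply its underlying idea to one coalition after another.

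**Lemma 2** *(Shells of dissatisfaction) For each $r>0$ there is $\mu\in(0,r]$ with the following property. For every $z\in X$ and nonempty $S\subseteq I$ there is a radius $s\in[r,2r]$ such that any $x\in X$ with*

$$s\le\|x-z\|\le s+\mu\quad\text{and}\quad\|x_j-z_j\|\le\mu\ \text{ for all }j\notin S \tag{8}$$

*satisfies $\|F_i(x)\|>\mu$ for some $i\in S$.*

**Proof.** Otherwise there are $\mu_m\to0$, one coalition $S$, and points $z^m\to z$ for which no radius works. By Proposition 2 we can pick $s\in[r,2r]$ different from the distance between $z$ and each point of $Z(S,z)$.

For every $m$, take $x^m$ that satisfies (8) with $z^m,\mu_m$ and has $\|F_i(x^m)\|\le\mu_m$ for all $i\in S$. Any cluster point of $\{x^m\}$ belongs to $Z(S,z)$ and lies at distance $s$ from $z$. This contradicts the choice of $s$. □

The property passes from $\mu$ to smaller numbers. We let $\mu(r,\tau)$ be half the supremum of the admissible values.

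**Lemma 3** *(Quiet play stays put) For each $r>0$ there is $\gamma(r,\tau)>0$ such that every $\gamma(r,\tau)$-quiet stretch $x^p,\dots,x^q$ satisfies*

$$\|x^t-x^p\|<r\quad\text{for all }t\in[p,q].$$

*The number $\gamma(r,\tau)$ depends neither on the schedule nor on the length of the stretch.*

**Proof.** Define recursively

$$\gamma_0(r):=\frac r2,\qquad\gamma_k(r):=\frac12\,\gamma_{k-1}\!\left(\frac{\mu(r/4,\tau)}{2L}\right). \tag{9}$$

By induction, $0<\gamma_k(r)<r$. Call $\max_{t,u}\|x_j^t-x_j^u\|$ the *oscillation* of player $j$ over a stretch. We prove the following claim for $k=0,\dots,n$.

*If a stretch is $\gamma_k(r)$-quiet, and all players outside some coalition $S$ of size $k$ have oscillation at most $\gamma_k(r)$, then the stretch stays at distance less than $r$ from its first point.*

The case $k=n$ is the lemma, with $\gamma(r,\tau):=\gamma_n(r)$. The case $k=0$ is trivial. Let $k\ge1$, and put

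$$\mu:=\mu(r/4,\tau),\qquad r':=\frac{\mu}{2L},\qquad\gamma:=\gamma_k(r)=\tfrac12\gamma_{k-1}(r').$$

Then $\mu\le r/4$, $r'\le r/8$ and $\gamma\le\mu/4$. Suppose the stretch reaches distance $r$ or more from $z:=x^p$. Take the radius $s\in[r/4,r/2]$ that Lemma 2 provides for $z$ and $S$.

Let $u$ be the first time at which $\|x^u-z\|\ge s$. Steps have length at most $2\gamma\le\mu$, so $x^u$ satisfies (8). Hence $\|F_i(x^u)\|>\mu$ for some $i\in S$.

Since $\|x^u-z\|\le3r/4$, there is a first time $v>u$ at which $\|x^v-x^u\|\ge r'$. For $u\le t<v$ we have

$$\|F_i(x^t)\|\ge\mu-Lr'=\mu/2.$$

It follows that

$$\sum_{t=u}^{v-1}\rho_{it}\|F_i(x^t)\|\le\frac{2D}{\mu}\le\frac{2\gamma^2}{\mu}\le\gamma.$$

By (6), the oscillation of player $i$ over $x^u,\dots,x^v$ is therefore at most $2\gamma=\gamma_{k-1}(r')$.

So this shorter stretch satisfies the hypotheses of the claim for $k-1$, with coalition $S\setminus\{i\}$ and radius $r'$. We conclude that $\|x^v-x^u\|<r'$, contrary to the choice of $v$. □

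## 5 Play at a Fixed Temperature

**Theorem 1** *(Convergence under any schedule) Suppose*

* *the game is finite and has a weighted potential;*
* *the temperature $\tau>0$ is constant; and*
* *play is sequential or sampled.*

*Then $x^t$ converges almost surely to a single point $x$, and $x_i=B_i^\tau(x)$ for every player with $\sum_t\rho_{it}=\infty$. In particular, under a fair schedule the limit is a logit equilibrium.*

**Proof.** Under sampled play, the series

$$\sum_t\xi^t\qquad\text{and}\qquad\sum_t\langle\nabla W_\tau(x^t),\xi^t\rangle$$

are martingales with bounded increments whose conditional variances have an almost surely finite sum. So both converge almost surely. Under sequential play both vanish. As $W_\tau$ is bounded, Lemma 1 gives

$$\sum_t\sum_i\rho_{it}\|F_i^\tau(x^t)\|^2<\infty\quad\text{almost surely.} \tag{10}$$

Fix a realization with these properties, and let $r>0$. If $p$ is large enough, every stretch starting at $p$ is $\gamma(r,\tau)$-quiet. Lemma 3 then gives $\|x^t-x^p\|<r$ for all $t\ge p$. Thus $\{x^t\}$ is a Cauchy sequence; call its limit $x$. If $F_i^\tau(x)\ne0$, then (10) forces $\sum_t\rho_{it}<\infty$. □

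**Remark.** For sequential play the proof gives a uniform bound. Each stretch whose endpoints are at least $r$ apart raises $W_\tau$ by more than $\tau\gamma(r,\tau)^2/2$. So there are at most

$$\frac{2(\max W_\tau-\min W_\tau)}{\tau\gamma(r,\tau)^2}$$

non-overlapping stretches of this kind, whatever the schedule. □

Full sequential steps give a statement about distributed computation.

**Corollary 1** *(Mean-field iteration in free order) Let $p$ be a strictly positive distribution on $\prod_iA_i$. Apply the updates*

$$x_{ia}\propto\exp\bigl(E_{x_{-i}}\log p(a,\cdot)\bigr)$$

*one index at a time, in any order that uses each $i$ infinitely often. Then the iterates converge to a fixed point.*

**Proof.** Give all players the payoff $\log p$, and take $\tau=1$. □

This includes the Hopfield iteration $x_i\leftarrow\tanh(\sum_jJ_{ij}x_j+h_i)$ for every symmetric matrix $J$ with zero diagonal. Regular sweeps of such networks were studied by Koiran [9].

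## 6 Play under Slow Cooling

To reach Nash equilibrium we let the temperature vanish. Given a fair schedule, put $t_0:=0$, and let $t_{k+1}$ be the first time at which

$$\sum_{t=t_k}^{t_{k+1}-1}\rho_{it}\ge1\quad\text{for every }i. \tag{11}$$

The stages $t_k\le t<t_{k+1}$ make up *round* $k$, which is played at temperature $\tau_k$. Rounds do not restrict the schedule, since nobody has to wait for anybody else. They can be read off from the stepsizes already used.

Let $\exp_m$ denote the $m$-fold iterate of the exponential function.

**Definition 3** *A deterministic sequence of positive numbers $\tau_k\downarrow0$ cools slowly if*

$$\Bigl(\tau_k-\tau_{k+1}+\frac1k\Bigr)\exp_m(1/\tau_k)\to0\quad\text{for every }m. \tag{12}$$

**Example 2** *(A universal cooling sequence)* Let $T_0:=0$ and $T_{j+1}:=e^{T_j}$. Let $\ell$ be the piecewise linear function with $\ell(T_j)=j+1$, and put $\tau_k:=1/\ell(k)$.

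If $T_j\le k<T_{j+1}$ with $j\ge1$, then $1/\tau_k\le j+2$, and both $\tau_k-\tau_{k+1}$ and $1/k$ are at most $1/T_j$. Since $T_j=\exp_m(T_{j-m})$ and $T_{j-m}-j\to\infty$, condition (12) holds. □

We need some facts about *definable* objects, meaning those given by first-order formulas in $+,\cdot,<,\exp$ and real constants. This structure is o-minimal [21]. Consequently [4]:

**(a)** A definable real function on $(0,\varepsilon)$ is, near $0$, continuously differentiable, monotone, and of constant sign (possibly zero).

**(b)** A definable subset of $(0,\infty)\times X$ with finite sections is, over all sufficiently small $\tau$, a disjoint union of finitely many graphs of definable maps.

Van den Dries and Miller [5] proved in addition:

**(c)** A definable real function $f$ on $(0,\varepsilon)$ satisfies $|f(\tau)|\le\exp_m(1/\tau)$ near $0$, for some $m$.

The functions $F^\tau$, $W_\tau$, $L$, $G$, $\Lambda$ are definable, jointly in all their arguments. The property in Lemma 2 is a first-order condition, so $\mu(r,\tau)$ is definable. By the finite recursion (9), so is $\gamma(r,\tau)$.

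Call a positive definable function on some interval $(0,\varepsilon)$ a *gauge*. Given a slowly cooling sequence, call $\{a_k\}$ *negligible* if $a_k/f(\tau_k)\to0$ for every gauge $f$. Negligibility is preserved under sums and under multiplication by $f(\tau_k)$.

**Lemma 4** *The sequences $1/k$ and $\tau_k-\tau_{k+1}$ are negligible. So is $h(\tau_k)-h(\tau_{k+1})$ for every definable function $h$ on $(0,\varepsilon)$.*

**Proof.** For the first claim, apply (c) to $1/f$ and use (12). In particular, $\tau_{k+1}\ge\tau_k/2$ for large $k$. By (a), the function $\tau\mapsto1+\max_{[\tau/2,\tau]}|h'|$ is a gauge. The mean value theorem now gives the second claim. □

**Theorem 2** *(Convergence to a Nash equilibrium) Suppose*

* *the game is finite and has a weighted potential;*
* *the schedule is fair, and round $k$ is played at temperature $\tau_k$, where $\{\tau_k\}$ cools slowly; and*
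* *play is either sequential, or sampled with*

$$\sum_{t=t_k}^{t_{k+1}-1}\sum_i\rho_{it}^2\le Ck^{-4}\quad\text{for all }k\ge1 \tag{13}$$

*almost surely, for some constant $C$.*

*Then $x^t$ converges almost surely to a single Nash equilibrium.*

**Proof.** By Proposition 2 and (b), for small $\tau$ the logit equilibria are the values $z^1(\tau),\dots,z^J(\tau)$ of finitely many definable maps, and these values are distinct. By (a), each $z^j(\tau)$ has a limit as $\tau\downarrow0$. This limit is a Nash equilibrium, because the gains from deviating at $z^j(\tau)$ are $O(\tau)$. Put

$$c_j(\tau):=W_\tau(z^j(\tau)).$$

Near $0$, any two of these functions either coincide or differ everywhere. We shall show that play eventually follows one branch $z^j$.

*Step 1: The random errors are negligible.* Let $D_k,N_k,\mathcal E_k$ refer to the stretch $x^{t_k},\dots,x^{t_{k+1}}$. For sequential play, $N_k=\mathcal E_k=0$.

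For sampled play, the event that stage $t$ lies in round $k$ belongs to $\mathcal F_t$. Hence the partial sums over that round of

$$\xi^t\qquad\text{and}\qquad\langle\nabla W_{\tau_k}(x^t),\xi^t\rangle/G(\tau_k)$$

are martingales. By (13) their second moments are at most $2Ck^{-4}$. By Doob's inequality, the probability that either martingale ever exceeds $1/k$ in norm is $O(k^{-2})$. The Borel–Cantelli lemma shows that, almost surely, for all large $k$,

$$N_k\le\frac2k,\qquad\mathcal E_k\le\frac{G(\tau_k)}k+\frac{C\Lambda(\tau_k)}{k^4}.$$

Fix such a realization. Both sequences are then negligible, and the rest of the proof is deterministic.

Put $v_k:=W_{\tau_k}(x^{t_k})$, a bounded sequence. Lemma 1 and Proposition 1 give

$$v_{k+1}-v_k\ge\tfrac12\tau_kD_k-e_k, \tag{14}$$

where $e_k:=\mathcal E_k+C_0(\tau_k-\tau_{k+1})$ is negligible.

*Step 2: A round with small dissipation stays near one equilibrium.* We claim that for every gauge $f$ there is a gauge $g$ with the following property. If $k$ is large and $D_k\le g(\tau_k)$, then for some $j$,

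$$\|x^t-z^j(\tau_k)\|\le f(\tau_k)\ \text{ for }t_k\le t\le t_{k+1},\qquad|v_k-c_j(\tau_k)|\le f(\tau_k). \tag{15}$$

Put $f_1:=f/(2nG)$. By compactness, for each small $\tau$ there is $\eta\in(0,1]$ such that $\|F^\tau(x)\|\le\eta$ places $x$ within $f_1(\tau)$ of a logit equilibrium. Taking half the supremum of these numbers defines a gauge $\eta(\tau)$. Set

$$r:=\min\Bigl\{f_1,\frac{\eta}{2L}\Bigr\},\qquad g(\tau):=\min\Bigl\{\gamma(r(\tau),\tau)^2,\frac{\eta(\tau)^2}4\Bigr\}.$$

Suppose $D_k\le g(\tau_k)$, and evaluate all gauges at $\tau_k$. Since $N_k$ is negligible, the round is $\gamma(r,\tau_k)$-quiet when $k$ is large. By Lemma 3 it stays within $r$ of $x^{t_k}$.

By (11), each player $i$ has a stage $t$ in the round with $\|F_i^{\tau_k}(x^t)\|^2\le D_k\le\eta^2/4$. Therefore

$$\|F^{\tau_k}(x^{t_k})\|\le\eta/2+Lr\le\eta.$$

So $x^{t_k}$ lies within $f_1$ of some $z^j(\tau_k)$. Since $r+f_1\le f$ and $nGf_1\le f$, we obtain (15).

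*Step 3: The dissipation $D_k$ is negligible.* Let $f$ be any gauge so small that distinct functions among the $c_j$ differ by at least $4f$ near $0$. Take $g$ from Step 2. By (14) and (15), for large $k$,

$$\min_j|v_k-c_j(\tau_k)|>f(\tau_k)\quad\Longrightarrow\quad v_{k+1}-v_k\ge\tfrac14\tau_kg(\tau_k). \tag{16}$$

Let $h$ be one of the finitely many functions $c_j\pm2f$. Its distance from every $c_l$ is at least $2f$. We claim that, for large $k$,

$$v_k\ge h(\tau_k)\quad\Longrightarrow\quad v_{k+1}\ge h(\tau_{k+1}). \tag{17}$$

By Lemma 4, $h(\tau_{k+1})-h(\tau_k)$ is negligible. If $v_k\ge h(\tau_k)+f(\tau_k)/2$, then (17) holds because $v_{k+1}\ge v_k-e_k$. If instead $h(\tau_k)\le v_k<h(\tau_k)+f(\tau_k)/2$, then (16) applies, and its gain exceeds the change in $h$. This proves (17).

Consequently, for each $j$, the statement

$$c_j(\tau_k)-2f(\tau_k)\le v_k<c_j(\tau_k)+2f(\tau_k) \tag{18}$$

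is either true for all large $k$ or false for all large $k$. Suppose it is eventually false for every $j$. Then (16) applies in all late rounds. As $1/k$ is negligible, we get $v_{k+1}-v_k\ge1/k$ for large $k$. This is impossible for a bounded sequence.

So (18) eventually holds for some fixed $j$. Lemma 4, applied to $c_j$ and to $f$, gives $v_{k+1}-v_k\le5f(\tau_k)$ for large $k$. Then (14) yields

$$D_k\le12f(\tau_k)/\tau_k\quad\text{for large }k.$$

Given any gauge $f_0$, we may choose $f(\tau)\le\tau^2f_0(\tau)$. Hence $D_k/f_0(\tau_k)\to0$.

*Step 4: Play follows one branch.* Choose a gauge $f(\tau)\le\tau$ such that distinct branches are at least $4f(\tau)$ apart. By Steps 2 and 3, (15) holds for all large $k$, with some index $j(k)$.

The point $x^{t_{k+1}}$ belongs to two consecutive stretches. With Lemma 4, this gives

$$\|z^{j(k)}(\tau_k)-z^{j(k+1)}(\tau_k)\|\le2f(\tau_k)+\text{a negligible term}<4f(\tau_k)$$

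for large $k$. So $j(k)$ is eventually equal to a constant $j$. By (15), $x^t\to\lim_{\tau\downarrow0}z^j(\tau)$, which is a Nash equilibrium. □

**Corollary 2** *(Fictitious play without a common clock) Suppose a finite weighted potential game is played as in Example 1, with the temperature of Example 2 in round $k$. If every player is called infinitely often, then the empirical distributions converge almost surely to a single Nash equilibrium.*

**Proof.** While a counter rises from $\nu$ to $\nu'$, the stepsizes add up to at most $\log(\nu'/\nu)$. So every counter is at least $e^k$ when round $k$ begins. The squares of all later stepsizes then sum to at most $ne^{-k}$, and (13) holds. □

## 7 Cycling Play

We now show that three features of these results matter: replies are smoothed, the smoothing is of a suitable kind, and cooling is tied to the players' progress. All three examples adapt the hexagon of Powell [18].

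Let three players have actions $\pm1$, and identify a mixed strategy with its mean $x_i\in[-1,1]$. Consider common payoffs $P$ close to

$$P_0(x):=x_1x_2+x_2x_3+x_3x_1.$$

*Exact* fictitious play is the process of Example 1 with best replies in place of logit replies.

**Theorem 3** *(Robust failure of exact fictitious play) There is a nonempty open set of pairs $(P,x^0)$, consisting of a $2\times2\times2$ common payoff and an initial belief, with the following property. If all counters start at $10^4$ or more, then some fair schedule, calling one player at a time, yields exact fictitious play in which*

* *every mover has a unique best reply and strictly improves his payoff; yet*
* *at every stage some player could gain more than $1/10$ by deviating from $x^t$.*

**Proof.** Let $\varepsilon:=10^{-3}$, and let all eight coefficients of the multi-affine polynomial $P-P_0$ be smaller than $\varepsilon$ in absolute value. The marginal payoff $g_i:=\partial P/\partial x_i$ does not depend on $x_i$. For $\{i,j,l\}=\{1,2,3\}$,

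$$|P-P_0|<8\varepsilon,\qquad|g_i-(x_j+x_l)|<4\varepsilon,\qquad|\partial g_j/\partial x_i|<2.$$

Let $(i,j,l)$ be a cyclic shift of $(1,2,3)$ and let $s=\pm1$. Call $x$ a *corner of type* $(i,j,l;s)$ if

$$|x_i+\tfrac s2|<0.1,\qquad|x_j-\tfrac s2|<0.1,\qquad|x_l+\tfrac s2|<0.1,\qquad sg_i(x)>0.$$

Require $x^0$ to be a corner of type $(1,2,3;+1)$ with $g_1(x^0)<\varepsilon$ and $|P(x^0)+\frac14|<2\varepsilon$. These conditions are open. They hold for $P=P_0$ and $x^0=(-\frac12,\frac12+\frac\varepsilon2,-\frac12)$.

From a corner, perform the following *run*. Call player $i$ repeatedly; he plays $s$ each time. Initially $sg_j<-0.79$, whereas $sg_j$ would become positive as $x_i\to s$. Stop just before the first step that would make $sg_j\ge0$. At that point

$$0<-sg_j\le4/\nu_i. \tag{19}$$

Put $\eta_0:=\varepsilon$, and $\eta_m:=4\cdot10^{-4}\cdot2^{-\lfloor(m-1)/3\rfloor}$ for $m\ge1$. We show by induction that run $m=0,1,\dots$ starts from a corner with $|g_i|\le\eta_m$, at least doubles the mover's counter, and ends at a corner of type $(j,l,i;-s)$.

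The mover in run $m$ has completed $\lfloor m/3\rfloor$ earlier runs. So (19) gives $|g_j|\le\eta_{m+1}$ at the end of the run, while $g_i$ is unchanged. The total increase of $P$ so far is at most $2\sum_m\eta_m=0.0068$. Thus, at the end of the run,

$$|P+\tfrac14|<0.01,\qquad|x_i+x_l|<0.014,\qquad|x_j+x_l|<0.014.$$

The identity $P_0=(x_i+x_l)(x_j+x_l)-x_l^2$ now gives $|x_l^2-\frac14|<0.02$. Since $x_l$ has not moved, $|x_l+\frac s2|<0.04$. Hence both $x_i$ and $x_j$ lie within $0.06$ of $s/2$. Together with (19), this is a corner of type $(j,l,i;-s)$.

During the run, $\nu_i(1-sx_i)$ stays constant, while $1-sx_i$ falls from above $1.4$ to below $0.6$. So $\nu_i$ more than doubles. The induction is complete, and the schedule is fair.

Throughout a run, $|x_j|,|x_l|<0.6$ and $|x_j-x_l|>0.8$. Therefore $|g_l-g_j|>0.79$. One of the two idle players has a marginal payoff exceeding $0.39$ in absolute value. He could gain more than $0.39\cdot0.4>0.1$. □

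**Remark.** The stepsizes just constructed satisfy $\sum_t\rho_{it}=\infty$ and $\sum_t\rho_{it}^2<\infty$, with $\rho_{it}=0$ for idle players. So Theorem 8 of [6] does not hold as stated. Its proof bounds the variation of player $i$'s regret by the stepsizes of *all* players, but then needs a bound in terms of his own. The two are equivalent when the stepsizes are comparable, so ordinary fictitious play is unaffected. □

For the last two examples, fix numbers $a_m$ decreasing strictly from $a_0=\frac12$ to the limit $\frac14$. Consider the following path in $[-1,1]^3$, starting at $(-a_0,a_1,-a_2)$. In phase $m=0,1,\dots$, coordinate $m+1$ (modulo 3) moves from $-(-1)^ma_m$ to $(-1)^ma_{m+3}$. Meanwhile the other two coordinates add up to

$$(-1)^m(a_{m+1}-a_{m+2}),$$

which has the sign of the motion. This path does not converge.

**Example 3** *(Quadratic smoothing fails)* Take six players with actions $\pm1$ and mean strategies $x_k,x_k'$, $k=1,2,3$. Put $u_k:=(x_k+x_k')/2$, and let the common payoff be

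$$P:=\sum_kx_kx_k'+P_0(u).$$

Replace the logit reply by the maximizer of payoff minus half the square of one's own mean. This reply is unique and Lipschitz continuous.

Start with $x_k=x_k'$, and always give both members of a pair the same stepsize. For $u\in[-\frac12,\frac12]^3$ and $\{k,j,l\}=\{1,2,3\}$, noise-free play becomes

$$u_k\leftarrow u_k+\rho\,(u_j+u_l)/2.$$

Phase $m$ of the path is thus traced by one pair, using stepsizes whose sum is finite and at least 1. Split that sum into pieces whose squares add up to at most $2^{-m}$. The schedule is fair and square-summable, but play does not converge. Here each pair has a continuum of equilibria whenever $u_j+u_l=0$, so the analogue of Proposition 2 fails. □

**Example 4** *(Cooling by the calendar fails)* Let the common payoff be $P_0$. Let the temperature at stage $t$ be any prescribed function of $t$ that tends to zero, however slowly. The logit reply of player $i$ has mean $\tanh((x_j+x_l)/\tau)$.

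In phase $m$, keep everybody idle until the mover's reply has absolute value at least $\frac34$. One step with $\rho\in[\frac13,1]$ then completes the phase. This is fair sequential play, and it does not converge. □

## 8 Concluding Remarks

In a finite weighted potential game, the players need not keep pace with one another to learn a Nash equilibrium. Logit replies and sufficiently patient cooling, under the stepsize conditions of Theorem 2, bring play to a single equilibrium for every fair schedule.

The results have limits. Movers see the current profile, so outdated information is not covered. Cooling requires common knowledge of the round number. The limit need not maximize the potential, and we give no rate of convergence.

The cooling sequence of Example 2 is far too slow for computation. Its slowness comes from the general growth bound (c). Effective lower bounds on $\mu(r,\tau)$, and on the other gauges in the proof of Theorem 2, would allow faster cooling. We do not know whether a sequence as fast as $1/\log k$ suffices.
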